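# A Short Proof of the Regret Bound for Conditionally Risk-Averse Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A contextual bandit becomes risk-averse when its regression oracle is trained with expectile loss. Farsang, Mineiro and Zhang proved a regret guarantee for this reduction using convex conjugates and martingale concentration. We show that neither is needed. After a constant shift, a sign bound removes the comparator, and what remains is the inequality $uv\le (u+v)^2/4$ at the action played. The proof covers the original algorithms, including adaptive adversaries, infinite action sets and randomized approximate minimization. Its bound is smaller than the original one for every value of the exploration parameter.

## 1 Introduction

In pricing, inventory control and software tuning, a rare bad outcome can matter more than a small change in the average. Farsang, Mineiro and Zhang (2022), henceforth FMZ, address such problems by scoring each action with an expectile of its conditional loss distribution. Their main theorem states that inverse gap weighting, driven by online expectile regression, has regret

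$$O\Big(\tfrac1\theta\sqrt{TR/h}\Big).$$

Here $T$ is the horizon, $R$ is the regret of the regression oracle, $1/h$ is the effective number of actions, and $\theta=\min(q,1-q)$ for the expectile level $q$.

This paper gives an elementary proof of that theorem. The original argument first maximizes over the unknown risk function, which leaves a nonlinear function of the comparator's density to be controlled. We *remove the comparator first*, while the regret is still linear in it. Apart from the optimization error, one expectation under the learner's own distribution remains, and a scalar inequality bounds its integrand.

The contributions are as follows.

- We prove the one-round bound of FMZ, with the same constant, in one chain of inequalities (Appendix B). It uses no minimax problem, convex conjugate or divergence, and it needs no separate estimates of the prediction error under the learner and under the comparator.
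- We deduce expected regret at most $\sqrt{3TR/(\theta h)}$ (Section 3), which implies the stated theorem. No concentration inequality is involved.
- As a supplement, we give a high-probability version with the same dependence on $\theta$ (Appendix D).

The complete proof is Appendices A–C, which rely on no cited result. The algorithms are unchanged, so we report no experiments.

## 2 Problem Setting

The setting is that of FMZ, and readers who know it can go to Section 3. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. All functions are assumed measurable.

**Contextual Bandits.** In round $t=1,\dots,T$, an adversary who knows the past picks a context $x_t$ and a distribution for a loss function $l_t:\mathcal A\to[0,1]$. The learner sees $x_t$, plays $a_t\in\mathcal A$ and observes $l_t(a_t)$. Let $\mathbb E_t$ denote expectation given the past and the adversary's two choices. Under this conditioning, $l_t$ is independent of the learner's randomization in round $t$.

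**Risk Measure.** Fix $q\in(0,1)$ and let $\theta=\min(q,1-q)$. The expectile loss of a prediction $u$ on an outcome $v$ is

$$g(u,v)=(1-q)(v-u)_+^2+q\,(u-v)_+^2. \tag{1}$$

The risk $\rho(V)$ of a random variable $V\in[0,1]$ is its expectile, the minimizer of $\mathbb E[g(u,V)]$ over $u\in[0,1]$.

**Reduction to Regression.** We assume realizability: a single function $f^*$ in a known class $\mathcal F$ satisfies $f^*(x_t,a)=\rho(l_t(a))$ for all $t$ and $a$. The risk is computed under the distribution chosen for round $t$.

**Contextual Bandit Regret.** Fix a probability measure $\mu$ on $\mathcal A$ and $h\in(0,1]$. Let $\mathcal Q_h$ be the set of probability measures $Q$ with $dQ/d\mu\le 1/h$. The smoothed regret is

$$\mathbf{Reg}^{(h,\mu)}_{\mathsf{CB}}(T)=\sum_{t=1}^T\Big(\mathbb E_t[f^*(x_t,a_t)]-\inf_{Q\in\mathcal Q_h}\mathbb E_{a\sim Q}[f^*(x_t,a)]\Big). \tag{2}$$

For finite $\mathcal A$, uniform $\mu$ and $h=1/|\mathcal A|$, every distribution belongs to $\mathcal Q_h$. Then (2) is the regret to the best action in each context, written $\mathbf{Reg}_{\mathsf{CB}}(T)$.

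**Regression Oracle.** Before $a_t$ is drawn, an online regression oracle supplies a prediction $\hat f_t(x_t,\cdot):\mathcal A\to[0,1]$. For a known number $R=\mathbf{Reg}_{\mathsf{EVaR}_q}(T)>0$, it guarantees on every sequence that

$$\sum_{t=1}^T Z_t\le R,\qquad Z_t=g\big(\hat f_t(x_t,a_t),l_t(a_t)\big)-g\big(f^*(x_t,a_t),l_t(a_t)\big). \tag{3}$$

**Optimization Oracle.** Given a prediction $\hat f:\mathcal A\to[0,1]$ and a tolerance $\delta$, the optimization oracle returns a possibly random action $\hat a$ with

$$\mathbb E_{\hat a}\,\mathbb E_{a\sim\mu}\big[(\hat f(a)-\hat f(\hat a))_-\big]\le\delta. \tag{4}$$

**Expected vs. almost sure regret.** The quantity (2) is random. FMZ state their bound without a probabilistic qualifier, but their Appendix C averages over the run, so we read it as a bound in expectation. Appendix D below adds a high-probability bound and shows that an almost sure bound is impossible.

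## 3 Algorithms

Both algorithms of FMZ take a parameter $\gamma>0$ and repeat the following steps.

1. Observe $x_t$ and obtain $\hat f=\hat f_t(x_t,\cdot)$ from the regression oracle.
2. Obtain $\hat a$ from the optimization oracle, and set $\Delta(a)=\hat f(a)-\hat f(\hat a)$.
3. Draw $a_t$ from the distribution $P$ specified below.
4. Pass $(x_t,a_t,l_t(a_t))$ to the regression oracle.

Throughout, $\lambda=4\theta\gamma$.

### 3.1 Finite Action Set

Algorithm 1 uses an exact minimizer $\hat a$. It gives each $a\ne\hat a$ probability $1/(|\mathcal A|+\lambda\Delta(a))$ and puts the remaining mass on $\hat a$.

**Theorem 3.1.** *For every $\gamma>0$, Algorithm 1 satisfies*

$$\mathbb E\big[\mathbf{Reg}_{\mathsf{CB}}(T)\big]\le\frac{|\mathcal A|T}{2\theta\gamma}+\gamma R.$$

*For $\gamma=\sqrt{|\mathcal A|T/(2\theta R)}$, the right side equals $\sqrt{2|\mathcal A|TR/\theta}$.*

**Proof.** Given in Appendix A.2.

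### 3.2 Infinite Action Set

Algorithm 2 calls the optimization oracle with tolerance $\delta=1/\lambda$. With $1_{\hat a}$ denoting the point mass at $\hat a$, it samples from

$$P=M+(1-M(\mathcal A))\,1_{\hat a},\qquad \frac{dM}{d\mu}=\frac1{1+\lambda h\Delta_+}. \tag{5}$$

The density of $M$ is at most one, so $P$ is a probability measure.

**Theorem 3.2.** *For every $\gamma>0$, Algorithm 2 satisfies*

$$\mathbb E\big[\mathbf{Reg}^{(h,\mu)}_{\mathsf{CB}}(T)\big]\le\frac{3T}{4\theta\gamma h}+\gamma R.$$

*For $\gamma=\sqrt{3T/(4\theta hR)}$, the right side equals $\sqrt{3TR/(\theta h)}$.*

**Proof.** Given in Appendix A.1.

Since $\theta^{-1/2}\le\theta^{-1}$, these results imply Theorems 3.1 and 3.2 of FMZ.

*Remark 3.1.* The explicit bound in Appendix A.1 of FMZ is $\frac{3T}{4\theta\gamma h}+\gamma(3R+3+4/\theta)$. Theorem 3.2 is smaller for every $\gamma$, including their choice. After tuning, the gain is a constant factor when $R\ge1/\theta$, and of order $(\theta R)^{-1/2}$ otherwise.

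*Remark 3.2.* The proof uses only one property of expectile loss, the quadratic growth in Lemma C.1. It therefore applies to any risk measure elicited by a bounded loss with that property.

## 4 Related Work

Expectiles are due to Newey and Powell (1987), and Ziegel (2016) explains their special place among coherent risk measures. Saux and Maillard (2023) study elicitable risks in linear bandits using optimism. Lemma C.1 is known: it is the self-calibration inequality of Farooq and Steinwart (2017), and FMZ also use it.

The setting, algorithms and theorem come from FMZ, whose proof is the only one we know. It has a convex conjugate lemma with two auxiliary quantities $\beta$ and $\kappa(\cdot)$, a condition to be verified for every value of the comparator's density, a variance bound, and an integration of Freedman's inequality. Our constant shift plays the role of their $\beta$. The conjugate lemma and its condition reduce to inequality (8). The variance bound and Freedman's inequality give way to the tower rule, which is the usual device for bounds in expectation.

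Inverse gap weighting originates with Abe and Long (1999). Charging one-round regret to an online regression oracle is the method of Foster and Rakhlin (2020), generalized by Foster et al. (2021). The risk-neutral literature has two short ways to prove such a one-round bound, and either could be adapted to expectiles.

- Zhu and Mineiro (2022), who introduced (5) with an exact minimizer, eliminate the unknown function by conjugacy. They then bound the resulting $\chi^2$-divergence between comparator and learner. Rucker et al. (2023) reuse that lemma for a sampler with clipped gaps. Our proof never forms the likelihood ratio $dQ/dP$ or its second moment.
- Foster and Rakhlin (2023, Proposition 4.3) split the regret into exploration cost, error under the learner and error at the optimum, and bound the two errors separately by AM–GM. Yin et al. (2026, Lemmas 8–12) extend this split to smoothed regret with log loss. Their action-wise underestimate of the loss, bounded below by a constant, is a close relative of our shift. We use the same elementary inequality as Foster and Rakhlin, but on a single integrand, so the squared error is charged only once.

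The step that removes the comparator also has a precedent. The bound $-\mathbb E_Q[y]\le h^{-1}\mathbb E_\mu[y_-]$, applied after a shift, is the easy direction of the variational formula for conditional value at risk (Rockafellar and Uryasev, 2000).

## 5 Conclusions and Future Work

The FMZ guarantee follows from an identity for the sampling distribution, a scalar inequality, and the quadratic growth of expectile loss. Approximate minimization contributes one additive term and needs no separate argument. It would be interesting to know whether removing the comparator first also shortens proofs of first-order bounds, where the error is measured by a Hellinger-type distance.

## Appendix A. Regret Bound Proofs

We treat general action sets first and then specialize.

### A.1 Proof of the Infinite Action Bound

In round $t$, apply Lemma B.1 with $f=f^*(x_t,\cdot)$ and the realized $\hat f$ and $\hat a$. Its right side does not involve $Q$, so we may take the supremum over $Q\in\mathcal Q_h$ and then apply $\mathbb E_t$. By (4) with $\delta=1/\lambda$, the $t$-th term of (2) is at most

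$$\frac3{\lambda h}+\gamma\,\mathbb E_t\Big[\theta\big(f^*(x_t,a_t)-\hat f_t(x_t,a_t)\big)^2\Big].$$

If we also condition on $\hat f_t$ and $a_t$, the outcome $l_t(a_t)$ has expectile $f^*(x_t,a_t)$. Lemma C.1 therefore bounds the expectation above by $\mathbb E_t[Z_t]$. Summing over rounds gives

$$\mathbf{Reg}^{(h,\mu)}_{\mathsf{CB}}(T)\le\frac{3T}{4\theta\gamma h}+\gamma\sum_{t=1}^T\mathbb E_t[Z_t]. \tag{6}$$

Finally, $\mathbb E\big[\sum_t\mathbb E_t[Z_t]\big]=\mathbb E\big[\sum_tZ_t\big]\le R$ by the tower rule and (3). ∎

### A.2 Proof of the Finite Action Bound

Take $\mu$ uniform and $h=1/|\mathcal A|$. An exact minimizer has $\Delta\ge0$, so $M(\{a\})=1/(|\mathcal A|+\lambda\Delta(a))$ and (5) is the distribution of Algorithm 1. The term $\mathbb E_\mu[\Delta_-]$ in Lemma B.1 vanishes. The argument of A.1 then gives (6) with $2$ in place of $3$, and the claim follows. ∎

## Appendix B. Proof of the one-round lemma

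**Lemma B.1.** *Let $f,\hat f:\mathcal A\to[0,1]$, $\hat a\in\mathcal A$ and $\lambda>0$ be arbitrary. Put $\Delta=\hat f-\hat f(\hat a)$ and define $P$ by (5). Then every $Q\in\mathcal Q_h$ satisfies*

$$\mathbb E_P[f]-\mathbb E_Q[f]\le\frac2{\lambda h}+\frac1h\,\mathbb E_\mu[\Delta_-]+\frac\lambda4\,\mathbb E_P\big[(f-\hat f)^2\big].$$

**Proof.** Define three functions of the action:

$$r=\frac1h+\lambda\Delta_+,\qquad z=\lambda(f-\hat f),\qquad y=z+r-1.$$

Because $\Delta=\Delta_+-\Delta_-$, the functions $\lambda f$ and $y-\lambda\Delta_-$ differ by a constant.

Since $dM/d\mu=1/(hr)$ and $r(\hat a)=1/h$, every bounded $\varphi$ satisfies

$$\mathbb E_P[r\varphi]=\frac1h\,\mathbb E_\mu[\varphi]+\frac{1-M(\mathcal A)}h\,\varphi(\hat a). \tag{7}$$

Hence $\mathbb E_P[r]\le2/h$, and $\mathbb E_Q[\varphi]\le\frac1h\mathbb E_\mu[\varphi]\le\mathbb E_P[r\varphi]$ whenever $\varphi\ge0$.

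At each action we have

$$y+r\,y_-=\begin{cases}r+1\cdot(z-1)&\text{if }y\ge0\\ (1-r)\cdot y&\text{if }y<0\end{cases}\quad\le\ r+\frac{z^2}4, \tag{8}$$

because $r>0$ and, in both cases, the two factors of the product sum to $z$. Therefore

$$\begin{aligned}
\lambda\big(\mathbb E_P[f]-\mathbb E_Q[f]\big)
&=\mathbb E_P[y-\lambda\Delta_-]+\mathbb E_Q[-y+\lambda\Delta_-]\\
&\overset{(a)}\le\mathbb E_P[y]+\mathbb E_Q[y_-]+\lambda\,\mathbb E_Q[\Delta_-]\\
&\overset{(b)}\le\mathbb E_P[y+r\,y_-]+\frac\lambda h\,\mathbb E_\mu[\Delta_-]\\
&\overset{(c)}\le\frac2h+\frac14\,\mathbb E_P[z^2]+\frac\lambda h\,\mathbb E_\mu[\Delta_-].
\end{aligned}$$

Here (a) uses $\Delta_-\ge0$ and $-y\le y_-$, (b) uses the bounds on $\mathbb E_Q$ following (7), and (c) uses (8) with $\mathbb E_P[r]\le 2/h$. Divide by $\lambda$. ∎

## Appendix C. Proof of the quadratic growth lemma

**Lemma C.1.** *If $V\in[0,1]$ has expectile $\rho$, then for all $u\in[0,1]$,*

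$$\mathbb E[g(u,V)-g(\rho,V)]\ge\theta(u-\rho)^2.$$

**Proof.** Let $G(u)=\mathbb E[g(u,V)]$. The derivative $\partial_ug(u,v)$ is continuous and piecewise linear in $u$, with slopes $2(1-q)$ and $2q$, both at least $2\theta$. Since $V$ is bounded, we may differentiate under the expectation. Thus $H(u)=G(u)-\theta(u-\rho)^2$ is differentiable and convex, and

$$H(u)-H(\rho)\ge H'(\rho)(u-\rho)=G'(\rho)(u-\rho)\ge0.$$

The last inequality holds because $\rho$ minimizes $G$ on $[0,1]$. ∎

## Appendix D. High-probability bound

Nothing above depends on this appendix.

**Proposition D.1.** *Fix $\gamma>0$ and $\alpha\in(0,1)$. With probability at least $1-\alpha$, the regret itself obeys the displayed bound of Theorem 3.1 or 3.2, respectively, with $R$ replaced by $2R+16\log(1/\alpha)$.*

The argument is the standard exponential supermartingale one. It uses a variance bound without the factor $1/\theta$ that appears in FMZ and in Farooq and Steinwart (2017). Bounds of this type are known to follow from exp-concavity (van Erven et al., 2015), but a direct check is short.

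**Proof.** In the notation of Lemma C.1, let $Z=g(u,V)-g(\rho,V)$ and

$$s(u)=\sqrt{g(u,V)}=\sqrt{1-q}\,(V-u)_++\sqrt q\,(u-V)_+.$$

On $[0,1]$ the function $s$ is convex with values in $[0,1]$. In particular $|Z|\le2|s(u)-s(\rho)|$. Hence

$$Z=(s(u)-s(\rho))^2+2s(\rho)\big(s(u)-s(\rho)\big)\ge\frac{Z^2}4+\partial_ug(\rho,V)\,(u-\rho).$$

For the second term we used the tangent to $s$ at $\rho$ when $V\ne\rho$. When $V=\rho$, both $s(\rho)$ and $\partial_ug(\rho,V)$ vanish. The last term has expectation $G'(\rho)(u-\rho)\ge0$, so $\mathbb E[Z^2]\le4\,\mathbb E[Z]$.

Conditioning as in A.1 gives $\mathbb E_t[Z_t^2]\le4\,\mathbb E_t[Z_t]$. Since $|Z_t|\le1$ and $e^{-x}\le1-x+x^2$ for $|x|\le1$,

$$\mathbb E_t\big[e^{-Z_t/8}\big]\le1-\tfrac1{16}\mathbb E_t[Z_t]\le e^{-\mathbb E_t[Z_t]/16}.$$

By the tower rule, $\exp\big(\sum_t(\mathbb E_t[Z_t]/16-Z_t/8)\big)$ has expectation at most one. Markov's inequality and (3) now give

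$$\sum_{t=1}^T\mathbb E_t[Z_t]\le2R+16\log(1/\alpha)$$

with probability at least $1-\alpha$. Substitute this into (6) or its finite action version. ∎

*Remark D.1.* No algorithm satisfies the bound almost surely. Take $q=1/2$, one context, and two actions with Bernoulli losses whose means are either $(1/4,3/4)$ or $(3/4,1/4)$. For this class of two functions, the aggregating algorithm has $R=O(1)$ (Vovk, 1998). The two environments give mutually absolutely continuous laws to the learner's transcript, and on each transcript the two regrets sum to $T/2$. In at least one environment, the regret is therefore at least $T/4$ with positive probability.
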